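# A Cube-Root Law for Modular Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A modular solver sees the empirical risk only through its values and gradients. The generic guarantees for this interface are $O(\epsilon^{-1/2})$ calls for smooth risks and $O(\epsilon^{-2})$ calls for nonsmooth ones. We show that both exponents are too large for linear models. One deterministic bundle method trains Conditional Random Fields (CRFs), logistic regression and the Lasso with $\tilde O(\epsilon^{-1/3})$ calls. It minimizes any convex Lipschitz function of the predictions with $\tilde O(\epsilon^{-1})$ calls. These bounds hold for every convex regularizer and in the $\ell_1$, $\ell_2$, group and trace norms. They do not depend on the number of observations or labels. Both exponents are optimal for deterministic solvers. Consequently, Max-Margin Markov networks can be trained with $\tilde O(\epsilon^{-2/3})$ rounds of marginal inference.

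**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Bundle Methods, Conditional Random Fields, Oracle Complexity, Sparsity

## 1. INTRODUCTION

Fitting a linear model usually means solving

$$\underset{w\in W}{\text{minimize}}\;\; J(w):=\lambda\Omega(w)+R_{\rm emp}(w), \tag{1}$$

where $\Omega$ is a convex regularizer, $R_{\rm emp}$ is a convex empirical risk, and $W\subseteq\mathbb R^d$ is convex.

Teo, Le, Smola and Vishwanathan [1] split this task between two modules. A loss module owns the data and, given $w$, returns $R_{\rm emp}(w)$ and a subgradient. A solver owns $\Omega$ and decides where to ask next. One solver then serves dozens of losses, and the data never move. Each call costs a pass over the data, which for a CRF includes inference on every observation. So how many calls are needed?

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We study three types of risk.

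**(A) Log-partition risks.** For a finite label set $Y$ of any size and arbitrary offsets $b_{iy}$,

$$R_{\rm emp}(w)=\frac1m\sum_{i=1}^m\log\sum_{y\in Y}\exp\big(\langle\phi_{iy},w\rangle+b_{iy}\big),\qquad \|\phi_{iy}\|_*\le G. \tag{2}$$

CRFs correspond to $\phi_{iy}=\phi(x_i,y)-\phi(x_i,y_i)$.

**(B) Smooth functions of the predictions.** Here $R_{\rm emp}(w)=\ell(Xw)$, the rows of $X$ satisfy $\sum_i\|X_i\|_*^2\le G^2$, and $\ell$ is convex with a 1-Lipschitz gradient in the Euclidean norm.

**(C) Lipschitz functions of the predictions.** As in (B), except that $\ell$ itself is 1-Lipschitz and may be nonsmooth.

Let $W$ have radius $D$. Generic first-order methods use only the smoothness or the Lipschitz constant of the risk, and their rates cannot be improved on that information alone [5, 7]. Faster methods are known which open the loss module, either to smooth the loss [3, 6] or to multiply by the data matrix [8].

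We determine the deterministic complexity of all three types, up to logarithms, with the module left closed.

**Table 1: Calls to the loss module for $\epsilon\le1/64$, up to logarithmic factors.**

| Risk | Generic bound | Theorem 2 | Lower bound (Theorem 5) |
|---|---|---|---|
| (A) | $(G^2D^2/\epsilon)^{1/2}$ | $(G^2D^2/\epsilon)^{1/3}$ | $(G^2D^2/\epsilon)^{1/3}$ |
| (B) | $(G^2D^2/\epsilon)^{1/2}$ | $(G^2D^2/\epsilon)^{1/3}$ | $(G^2D^2/\epsilon)^{1/3}$ |
| (C) | $(GD/\epsilon)^2$ | $GD/\epsilon$ | $GD/\epsilon$ |

Section 2 presents the method and its rates. Section 3 applies them to specific losses, and Section 4 discusses the architecture. Section 5 gives the lower bounds, and Section 6 treats related work. All proofs are in the appendix.

## 2. BUNDLE METHODS

Every gradient defines a cut which separates the query from the minimizer. A cutting plane method can be slow only if it keeps receiving cuts that its bundle did not anticipate. We measure the novelty in a sequence of cuts by

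$$\operatorname{Var}(g_1,\dots,g_T):=\inf\Big\{\sum_k\|x_k\|_*\Big(\sum_{t=2}^Tc_{kt}^2\Big)^{1/2}:\ g_t-g_{t-1}=\sum_kc_{kt}x_k\ \text{ for } t\ge2\Big\}. \tag{3}$$

We first give a rule for choosing centers under which $T$ deep cuts must have variation of order $T^{3/2}$. We then place the queries so that the variation stays small. The data enter only in the analysis, as the vectors $x_k$ in (3).

### 2.1 Centers

All our norms can be treated at once by working with matrices. Let $\mathcal S_n$ be the set of symmetric positive semidefinite $n\times n$ matrices of trace one. Write $\langle a,p\rangle=\operatorname{tr}(ap)$ and

$$\omega(p):=\operatorname{tr}(p\log p)+\log n\in[0,\log n].$$

Let $\mathcal P\subseteq\mathcal S_n$ be compact and convex, and let $\beta>0$. In round $t$ we announce a center $z_t\in\mathcal P$ and receive a symmetric matrix $a_t$, the cut. For $\mu\in\mathbb R^t$ define

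$$\Phi_t(\mu,p):=\beta\omega(p)+\frac12\sum_{s\le t}\big(\langle a_s,p-z_s\rangle-\mu_s\big)^2,\qquad \varphi_t(\mu):=\min_{p\in\mathcal P}\Phi_t(\mu,p). \tag{4}$$

Denote the unique minimizer by $p_t(\mu)$. It is a regularized estimate of the solution, given a guess $\mu$ for the values of the cuts there. The next center averages over all guesses which satisfy the cuts:

$$z_{t+1}:=\mathbf E_{\mu\sim\rho_t}\,p_t(\mu),\qquad \rho_t(\mu)\propto e^{-\varphi_t(\mu)}\,\mathbf 1[\mu\le0]. \tag{5}$$

In particular, $z_1$ minimizes $\omega$ on $\mathcal P$. The rule depends on $a_t$ only through the function $p\mapsto\langle a_t,p-z_t\rangle$ on $\mathcal P$.

**Lemma 1** *There is an absolute constant $C$ with the following property. Let $M\ge\max(n,T)$, $\Lambda=\log(60M^2)$, $\beta=T/(100\Lambda)$ and $T\ge C\Lambda$. Suppose that the cuts, which may be chosen adaptively, satisfy*

$$\|a_t\|_{\rm op}\le M\quad\text{and}\quad\langle a_t,z_t-p^\circ\rangle\ge3\qquad(t=1,\dots,T)$$

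*for some $p^\circ\in\mathcal P$. Then, with the operator norm in (3),*

$$\operatorname{Var}(a_1,\dots,a_T)\ge T^{3/2}/(C\Lambda^4).$$

### 2.2 Minimizing the Regularized Risk

We allow any norm of the form $\|w\|=\|S(w)\|_{\rm tr}$, where $S$ is an injective linear map into the symmetric $n_0\times n_0$ matrices. The choice $S(w)=\operatorname{diag}(w)$ gives $\ell_1$. The choice $S(w)=\frac12\left(\begin{smallmatrix}0&w\\w^\top&0\end{smallmatrix}\right)$ gives $\ell_2$ if $w$ is a vector and the trace norm if $w$ is a matrix. Direct sums give the group Lasso norm. In these examples $n_0\le2d$.

Let $W$ be compact and convex, with a known point $w_0\in W$ such that $\|w-w_0\|\le D$ on $W$. Let $\Omega$ be continuous and convex, and shift it so that $0\le\lambda\Omega\le B$ on $W$. Let $L$ bound the dual norms of the subgradients of $R_{\rm emp}$ on $W$. We may take $L=G$ for (A) and (C), and $L=\|\nabla R_{\rm emp}(w_0)\|_*+G^2D$ for (B).

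Put $n=2n_0+2$. Let $\mathcal P$ consist of all matrices $p=\frac12\operatorname{diag}(p^+,p^-,r,1-r)\in\mathcal S_n$ such that, for some $w\in W$,

$$p^+-p^-=S(w-w_0)/D\quad\text{and}\quad\lambda\Omega(w)\le Br.$$

This set is compact and convex. Both $w=w(p)$ and $r=r(p)$ are affine in $p$, and every $w\in W$ occurs. Hence

$$f(p):=R_{\rm emp}(w(p))+Br(p)$$

satisfies $f(p)\ge J(w(p))$, and its minimum over $\mathcal P$ is $J^*:=\min_WJ$. A call at $w(q)$ returns a subgradient $g$, and with it the linearization

$$f'_q(p):=\langle g,w(p)\rangle+Br(p).$$

---

**Algorithm 1** Centered Bundle Method

Pick $q_0\in\mathcal P$ and set $\Delta=B+2DL$. While $\Delta>\epsilon$, run the following phase.

1. Restart the rule (5), with the horizon $T$ given in (14) and $\beta$ as in Lemma 1.
2. For $t=1,\dots,T$:
   - Compute the center $z_t$.
   - For type (C), set $q_t=z_t$.
   - For types (A) and (B), let $V_t=\{z_t\}\cup\{q_{t-2^j}:j\ge0,\ 2^j\text{ divides }t\}$. Minimize $f$ over $\operatorname{conv}V_t$ accurately enough to obtain $q_t$ with
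   $$f'_{q_t}(v)-f'_{q_t}(q_t)\ge-\Delta/(4T)\quad\text{for all }v\in V_t. \tag{6}$$
   - Pass the cut $(12/\Delta)f'_{q_t}$ to the rule.
3. Replace $q_0$ by the best $q_t$ and halve $\Delta$.

Return $w(q_0)$.

---

The search in (6) has dimension $O(\log T)$, so it takes few calls. Below, $\tilde O$ hides a fixed power of

$$\Lambda_0:=\log\big(n(2+GD+B+DL)(2+1/\epsilon)\big).$$

**Theorem 2** *Algorithm 1 is deterministic and returns $w\in W$ with $J(w)\le J^*+\epsilon$. It makes $\tilde O(1+K(\epsilon))$ calls to the loss module, where*

$$K(\epsilon)=\begin{cases}\big(G^2D^2(1+1/\epsilon)\big)^{1/3}&\text{for type (A)},\\ \big(G^2D^2/\epsilon\big)^{1/3}&\text{for type (B)},\\ GD/\epsilon&\text{for type (C)}.\end{cases}$$

For $\Omega(w)=\|w\|_1$ and a nonnegative risk, one may take $D=R_{\rm emp}(0)/\lambda$. For quadratic regularization the radius disappears.

**Corollary 3** *Let $\Omega(w)=\frac12\|w\|_2^2$, $W=\mathbb R^d$ and $R_{\rm emp}\ge0$. Up to factors polylogarithmic in $d$, $G$, $1/\lambda$, $1/\epsilon$ and $R_{\rm emp}(0)$, accuracy $\epsilon$ is reached with*

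$$1+\Big(\frac{G^2(1+R_{\rm emp}(0))}{\lambda}\Big)^{1/3},\qquad1+\Big(\frac{G^2}{\lambda}\Big)^{1/3},\qquad1+\Big(\frac{G^2}{\lambda\epsilon}\Big)^{1/2}$$

*calls for types (A), (B) and (C), respectively.*

Accelerated gradient descent gives $(G^2/\lambda)^{1/2}\log(1/\epsilon)$ in the first two cases. The bound of [1] is of order $G^2/(\lambda\epsilon)$.

## 3. LOSS FUNCTIONS

### 3.1 Scalar Losses

Let $R_{\rm emp}(w)=\frac1m\sum_il_i(\langle x_i,w\rangle)$. Set $X_i=x_i/\sqrt m$ and $\ell(v)=\frac1m\sum_il_i(\sqrt m\,v_i)$, so that $G^2=\frac1m\sum_i\|x_i\|_*^2$. The squared, squared hinge, Huber and logistic losses then give type (B). The hinge, absolute, quantile and $\epsilon$-insensitive losses give type (C).

Under $\ell_1$ regularization it suffices that the columns of $X$ have Euclidean norm at most one. For a uniformly random orthogonal matrix $U$ we then have $\mathbf E\sum_i\|(UX)_i\|_\infty^2=O(\log 2d)$, and $U^{-1}$ can be absorbed into $\ell$. Thus the optimization error of the Lasso with normalized columns is $\tilde O(D^2/T^3)$ after $T$ calls.

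### 3.2 Vector Losses

The softmax loss is of type (A), with or without a hierarchy on the labels. Suppose that $w$ is a matrix with one row per class and that $\|x_i\|_2\le1$. Then $\phi_{iy}=(e_y-e_{y_i})x_i^\top$ has operator norm at most $\sqrt2$. Trace norm regularization therefore has the cube-root rate with $G=\sqrt2$, for any number of classes.

### 3.3 Structured Estimation

For a CRF, a call computes the log-partition function and the expected features. The solver never represents a distribution over labels, so $Y$ may be exponentially large. The same module can also train max-margin models.

**Corollary 4** *Let $R_{\rm emp}(w)=\frac1m\sum_i\max_y(\langle\phi_{iy},w\rangle+b_{iy})$, with $\|\phi_{iy}\|_*\le G$ and $|Y|\ge2$. Then (1) can be solved to accuracy $\epsilon$ with*

$$\tilde O\big(1+(GD\log|Y|/\epsilon)^{2/3}\big)$$

*rounds of marginal inference.*

Smoothing followed by acceleration needs order $GD\sqrt{\log|Y|}/\epsilon$ rounds [4, 6].

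In some models maximization is tractable but marginal inference is not. Suppose that $m^{-1}\phi_{iy}$ is always a combination, with coefficients in $[-1,1]$, of local feature vectors $\psi_{ik}\ne0$. For a graphical model, $k$ ranges over cliques and their labelings. Put

$$G=\sum_{i,k}\|\psi_{ik}\|_*,\qquad \pi_{ik}=\|\psi_{ik}\|_*/G,$$

and let $X$ have rows $\psi_{ik}/\sqrt{\pi_{ik}}$. As a function of $Xw$, the max-margin risk has slope at most $\sqrt{\pi_{ik}}$ in coordinate $(i,k)$. It is therefore of type (C), and $\tilde O(1+GD/\epsilon)$ rounds of maximization suffice.

## 4. ARCHITECTURE

Algorithm 1 uses exactly the interface of [1]. It broadcasts a vector and receives one value and one gradient, summed over all machines. It needs no Hessian products, individual observations or dual variables. The risk is described to it only by its type and by the numbers $G$ and $L$.

The saving in calls is paid for inside the solver. A center is an expectation under a log-concave density in at most $T$ dimensions, and evaluating the integrand means solving the convex program (4). None of this work touches the data or depends on $m$ or $|Y|$. Our results count calls and assume exact computation in the solver. We make no claim about running time in practice.

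## 5. LOWER BOUNDS

The exponent $1/3$ is already necessary for binary logistic regression, which is of both types (A) and (B).

**Theorem 5** *Let the norm be $\ell_1$ or $\ell_2$. Consider a deterministic solver which may query any points and which, in every dimension, returns $w$ with*

$$R_{\rm emp}(w)\le\min_{\|v\|\le D}R_{\rm emp}(v)+\epsilon.$$

1. *If $\epsilon\le1/64$, it needs at least $\lfloor(G^2D^2/\epsilon)^{1/3}/8\rfloor-1$ calls on some logistic regression problem with $\|x_i\|_*\le G$.*
2. *It needs at least $\lfloor GD/(2\epsilon)\rfloor-1$ calls on some risk of type (C).*

*In both cases the dimension of the instance is linear in the bound.*

Taking $\lambda=\epsilon/D^2$ shows that the exponents of $\lambda$ in Corollary 3 are optimal as well.

## 6. OUTLOOK AND DISCUSSION

**Related Work** The closest result is that of Karmarkar, O'Carroll and Sidford [8]. They solve $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching lower bounds of Kornowski and Shamir [9]. Their algorithm multiplies the payoff matrix from both sides by vectors of its choice, and it maintains an explicit model of that matrix. A loss module offers no such access.

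For $m=1$, Corollary 4 recovers both of their rates for the minimizing player from softmax values and gradients alone. It also covers the trace norm, arbitrary convex regularizers and averages over observations. The idea of tying an iterate to several earlier ones, in order to limit the total movement of a distribution, appears in their prox multi-point method. Our sets $V_t$ serve that purpose.

The bundle method of [1] was analyzed further in [2]. Zhang, Saha and Vishwanathan [3] showed that its dependence on $\epsilon$ is tight, and improved the rate by smoothing the loss. Ball acceleration [14] handles losses such as the logistic with $\tilde O((GD)^{2/3})$ linear system solves. Hessians of small trace are exploited in [15]. Bullins, Guzmán, Martínez-Rubio and Molina [10] study Lipschitz problems whose feasible set and subgradient set are not dual to each other. Type (C) with a known matrix $X$ belongs to that setting, whereas our solver does not know $X$.

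Low-dimensional searches and descent steps were combined with cutting planes in [11, 12, 13]. The normalizing constant of (5) is a weighted form of the Wills functional [16], and intrinsic volumes serve as potentials in [17]. Log-determinants are used in a similar way for the second-order perceptron [18]. Lemma 6 is the Rademacher–Menshov dyadic argument, and Theorem 5 adapts the classical resisting oracle [5].

**Extensions and Future Work** Three questions remain.

- Can (5) be replaced by a center that costs about as much as one quadratic program?
- Is the factor $(1+R_{\rm emp}(0))^{1/3}$ in Corollary 3 necessary? The bound improves on acceleration only when $R_{\rm emp}(0)\ll G/\sqrt\lambda$.
- Does Lemma 1 extend to every norm that admits a strongly convex regularizer of small range?

Our lower bounds concern deterministic solvers. The one for type (C) concerns the whole class, and particular losses in it may be easier.

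**Summary** Values and gradients alone give error $\tilde O(T^{-3})$ for CRFs and smooth losses, and $\tilde O(T^{-1})$ for Lipschitz losses of the predictions. No deterministic modular solver has better exponents.

## A. PROOFS

For positive semidefinite $p,q$ write $h(p,q):=\|\sqrt p-\sqrt q\|_F^2$. Probability vectors are identified with diagonal matrices. All constants in $O(\cdot)$ are absolute. We use four published facts.

- The function $h$ is jointly convex, because $\operatorname{tr}(\sqrt p\sqrt q)$ is jointly concave [19].
- If nonnegative integrable functions satisfy $F(\frac{\mu+\mu'}2)^2\ge F_1(\mu)F_2(\mu')$ for all $\mu,\mu'$, then $(\int F)^2\ge\int F_1\int F_2$. This is the Prékopa–Leindler inequality. It implies that marginals of log-concave functions are log-concave [20].
- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$, and it has mass at least $1/e$ on each side of its mean [21].
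- The center of gravity method minimizes a convex function with range $A$ on a $k$-dimensional convex body to accuracy $\delta$ with $O(k\log(2+A/\delta))$ calls [22, Theorem 2.1].

We also need some elementary inequalities. For scalars, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Sum this over pairs of eigenvalues of $p,q\in\mathcal S_n$, weighted by the squared inner products of the eigenvectors. This gives $\mathrm{KL}(p\|q)\ge h(p,q)$. With $\bar p=(p+q)/2$, it follows that

$$\omega(p)+\omega(q)-2\omega(\bar p)=\mathrm{KL}(p\|\bar p)+\mathrm{KL}(q\|\bar p)\ge\tfrac12h(p,q). \tag{7}$$

Next, with $H=\sqrt q-\sqrt p$ we have $q-p=\sqrt pH+H\sqrt p+H^2$. Hence every symmetric matrix $u$ satisfies

$$|\langle u,q-p\rangle|\le2\sqrt{\langle u^2,p\rangle\,h(p,q)}+\|u\|_{\rm op}\,h(p,q). \tag{8}$$

The following lemma is applied twice, to the centers and to the label distributions.

**Lemma 6** *Let $p_0,\dots,p_T\in\mathcal S_n$ and $N=\lfloor\log_2T\rfloor+1$. Suppose that for every $j\ge0$,*

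$$\sum_{1\le k\le T/2^j}h\big(p_{(k-1)2^j},p_{k2^j}\big)\le A.$$

*Then there is a matrix $\gamma$ with $\gamma\succeq p_t$ for all $t$ and $\operatorname{tr}\gamma\le(N+1)(1+NA)$. It is diagonal if all $p_t$ are.*

PROOF. Put $H_{jk}=\sqrt{p_{k2^j}}-\sqrt{p_{(k-1)2^j}}$. By the binary expansion of $t$, the matrix $\sqrt{p_t}$ is the sum of $\sqrt{p_0}$ and at most $N$ distinct $H_{jk}$. Symmetric matrices satisfy $(\sum_{i=1}^rH_i)^2\preceq r\sum_iH_i^2$. So we may take $\gamma=(N+1)(p_0+\sum_{j,k}H_{jk}^2)$. □

PROOF LEMMA 1. The potential is

$$Z_t:=(2\pi)^{-t/2}\int_{\mu\le0}e^{-\varphi_t(\mu)}\,d\mu,\qquad Z_0=e^{-\beta\min_{\mathcal P}\omega}\le1.$$

The function $\varphi_t$ is convex, being a partial minimum of a jointly convex function. Let $\xi$ denote a standard normal variable. Since $\varphi_T\le\Phi_T(\cdot,p^\circ)$,

$$Z_T\ge n^{-\beta}\Pr(\xi\le3)^T\ge e^{-T/100}\,0.998^T. \tag{9}$$

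We show that small variation would force $Z_T$ below this value.

*Step 1: Crude bounds for one round.* For $\mu\sim\rho_{t-1}$ let $U=U(\mu):=\langle a_t,p_{t-1}(\mu)-z_t\rangle$. Then $\mathbf EU=0$ and $|U|\le2M$. For the new coordinate $\nu\in\mathbb R$,

$$\tfrac12(|\nu|-2M)_+^2\le\varphi_t(\mu,\nu)-\varphi_{t-1}(\mu)\le\tfrac12(\nu-U)^2. \tag{10}$$

The left inequality gives $Z_t\le3MZ_{t-1}$. Markov's inequality for $U+2M$ gives $\Pr(U\le1)\ge1/(2M+1)$. With $\xi$ independent of $U$, the right inequality then gives

$$Z_t\ge Z_{t-1}\Pr(U+\xi\le0)\ge Z_{t-1}/(20M).$$

*Step 2: The centers move slowly.* Let $\theta,\theta'$ be symmetric matrices with

$$\langle\theta,p\rangle+\langle\theta',q\rangle\le\tfrac\beta2h(p,q)\quad\text{for all }p,q\in\mathcal S_n.$$

Define $\varphi_t^\theta$ and $Z_t^\theta$ by subtracting $\langle\theta,p\rangle$ from $\Phi_t$, with the cuts and centers held fixed. By (7),

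$$\varphi_s^\theta(\mu)+\varphi_s^{\theta'}(\mu')\ge2\varphi_s\big(\tfrac{\mu+\mu'}2\big).$$

The Prékopa–Leindler inequality thus gives $Z_s^\theta Z_s^{\theta'}\le Z_s^2$.

Since $\varphi_t^\theta(\mu)\le\varphi_t(\mu)-\langle\theta,p_t(\mu)\rangle$, Jensen's inequality gives $Z_t^\theta\ge Z_te^{\langle\theta,z_{t+1}\rangle}$, and likewise for $\theta'$. The bound $Z_t^\theta\le3MZ_{t-1}^\theta$ holds as in Step 1. For $s<t$ we obtain

$$e^{\langle\theta,z_{t+1}\rangle+\langle\theta',z_{s+1}\rangle}\le\frac{Z_t^\theta Z_s^{\theta'}}{Z_tZ_s}\le(60M^2)^{t-s}\,\frac{Z_s^\theta Z_s^{\theta'}}{Z_s^2}\le e^{(t-s)\Lambda}.$$

The continuous convex function $\frac\beta2h$ is the supremum of its affine minorants. These can be taken linear, because traces equal one. Therefore

$$h(z_{t+1},z_{s+1})\le2(t-s)\Lambda/\beta.$$

Lemma 6 applies with $A=200\Lambda^2$. It provides $\gamma_0\succeq z_1,\dots,z_T$ with $\operatorname{tr}\gamma_0=O(\Lambda^4)$.

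*Step 3: The novelty of a cut.* For $c\in\mathbb R^{t-1}$ put $u_c=a_t-\sum_{s<t}c_sa_s$, and define

$$\zeta_t:=\min_c\Big\{\|c\|_2^2+\frac{\langle u_c^2,\gamma_0\rangle}{\beta}+\frac{\|u_c\|_{\rm op}^2}{\beta^2}\Big\}.$$

We have $\|u_c\|_{\rm op}^2=\max_{\pi\in\mathcal S_n}\langle u_c^2,\pi\rangle$, and $\langle u_c^2,\pi\rangle$ is convex in $c$ and linear in $\pi$. By the minimax theorem there is $\pi_t\in\mathcal S_n$ with

$$\zeta_t=\min_c\big\{\|c\|_2^2+\langle u_c^2,\gamma_0+\pi_t/\beta\rangle/\beta\big\}.$$

Let $\gamma=\gamma_0+\sum_{t\le T}\pi_t/\beta$, so that $\operatorname{tr}\gamma=O(\Lambda^4)$. Regard $v_t:=a_t\sqrt{\gamma/\beta}$ as a vector under the Frobenius inner product, and let $\mathbf V$ have columns $v_1,\dots,v_T$. Then

$$1+\zeta_t\le1+\min_c\Big\{\|c\|_2^2+\Big\|v_t-\sum_{s<t}c_sv_s\Big\|_F^2\Big\}.$$

By the Schur complement formula, the right side is the ratio of the leading minors of orders $t$ and $t-1$ of $I+\mathbf V^\top\mathbf V$. Hence

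$$\prod_{t\le T}(1+\zeta_t)\le\det(I+\mathbf V^\top\mathbf V). \tag{11}$$

*Step 4: A cut of small novelty reduces the potential.* Let $c$ attain $\zeta_t$ and write $u=u_c$. Fix $\mu\in\mathbb R^{t-1}$ and put $p=p_{t-1}(\mu)$. For $q\in\mathcal P$ let $E=\Phi_{t-1}(\mu,q)-\varphi_{t-1}(\mu)$. The midpoint of $p$ and $q$ is no better than $p$, so (7) gives

$$E\ge\tfrac\beta2h(p,q)+\tfrac14\sum_{s<t}\langle a_s,q-p\rangle^2.$$

Using (8) and $2\sqrt E\le1+E$, we get $|\langle a_t,q-p\rangle|\le\kappa(\mu)(1+E)$, where

$$\kappa(\mu):=\|c\|_2+\sqrt{2\langle u^2,p\rangle/\beta}+2\|u\|_{\rm op}/\beta.$$

Under $\rho_{t-1}$ the mean of $p$ is $z_t\preceq\gamma_0$. The Jensen and Cauchy–Schwarz inequalities therefore give $\mathbf E\kappa\le\sqrt{7\zeta_t}$.

Suppose that $\varphi_t(\mu,\nu)-\varphi_{t-1}(\mu)\le x$. Then $q=p_t(\mu,\nu)$ has $E\le x$ and $|\langle a_t,q-z_t\rangle-\nu|\le\sqrt{2x}$. Thus $|\nu-U|\le\kappa(1+x)+\sqrt{2x}$. Integrating over level sets,

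$$\int_{\mathbb R}e^{\varphi_{t-1}(\mu)-\varphi_t(\mu,\nu)}d\nu\le\int_0^\infty2\big(\kappa(1+x)+\sqrt{2x}\big)e^{-x}dx=4\kappa+\sqrt{2\pi}.$$

Now consider the log-concave function

$$F(\nu):=\frac{(2\pi)^{-t/2}}{Z_{t-1}}\int_{\mu\le0}e^{-\varphi_t(\mu,\nu)}d\mu.$$

By (10), $F$ dominates the density $F_0$ of $U+\xi$. Its total mass is therefore $1+\eta$ with $0\le\eta\le5\sqrt{\zeta_t}$. Since $F_0$ has mean zero,

$$\Big(\int\nu F\Big)^2=\Big(\int\nu(F-F_0)\Big)^2\le\eta\int\nu^2F.$$

This says that the mean $\bar\nu$ and the standard deviation $\sigma$ of the density $F/(1+\eta)$ satisfy $|\bar\nu|\le\sqrt\eta\,\sigma$. That density thus has mass at least $1/e-\sqrt\eta$ on $\nu>0$. Consequently,

$$\frac{Z_t}{Z_{t-1}}=\int_{\nu\le0}F\le(1+\eta)\big(1-1/e+\sqrt\eta\big)\le0.9\,(1+\zeta_t)^{C_1}$$

for an absolute constant $C_1$. The last inequality holds for $\zeta_t\le10^{-5}$ by direct substitution, and for larger $\zeta_t$ once $C_1$ is large enough.

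Multiply over $t$ and compare with (9) and (11). For an absolute $c_1>0$ we find

$$\log\det(I+\mathbf V\mathbf V^\top)\ge c_1T. \tag{12}$$

*Step 5: From the determinant to the variation.* The map $a\mapsto a\sqrt{\gamma/\beta}$ has norm at most $\sqrt{\operatorname{tr}\gamma/\beta}=O(\Lambda^{5/2}/\sqrt T)$ from the operator norm to the Frobenius norm. Write $\operatorname{Var}=\operatorname{Var}(a_1,\dots,a_T)$. Each representation in (3) expresses the matrix with columns $v_t-v_{t-1}$ as a sum of rank-one matrices. Its trace norm is therefore $O(\Lambda^{5/2}\operatorname{Var}/\sqrt T)$.

Split the rounds into consecutive blocks of length $b\le T$, of which the last may be shorter. Write $\mathbf V=\mathbf V_0+\mathbf V_1$, where $\mathbf V_0$ repeats the first column of each block throughout that block. Then $\mathbf V_0$ has rank at most $2T/b$ and squared norm $O(M^2\Lambda^5)$. The matrix $\mathbf V_1$ is the matrix of increments times a blockwise summation matrix of norm at most $b$.

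We have $\mathbf V\mathbf V^\top\preceq2\mathbf V_0\mathbf V_0^\top+2\mathbf V_1\mathbf V_1^\top$. The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices, and $\log(1+x^2)\le x$ for $x\ge0$. Hence

$$\log\det(I+\mathbf V\mathbf V^\top)\le O(T\Lambda/b)+O\big(b\Lambda^{5/2}\operatorname{Var}/\sqrt T\big).$$

Choose $b=O(\Lambda)$ so that the first term is at most $c_1T/2$. This is possible because $T\ge C\Lambda$. The claim now follows from (12). □

PROOF THEOREM 2. Initially $f(q_0)-J^*\le\Delta$. We show that every phase preserves this invariant. Suppose that a phase fails, so that $f(q_t)-J^*>\Delta/2$ for $t=1,\dots,T$. Let $p^\circ$ minimize $f$, and let $g_t$ be the subgradient returned at $w(q_t)$. Convexity, together with (6) or $q_t=z_t$, gives

$$f'_{q_t}(z_t)-f'_{q_t}(p^\circ)\ge\Delta/4.$$

So the scaled cuts have depth at least 3 at $p^\circ$.

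*The cuts as matrices.* By the Hahn–Banach theorem, each $x\in\mathbb R^d$ has a symmetric matrix $\hat x$ with $\|\hat x\|_{\rm op}=\|x\|_*$ and $\langle\hat x,S(v)\rangle=\langle x,v\rangle$ for all $v$. The matrix $\tilde x=2D\operatorname{diag}(\hat x,-\hat x,0,0)$ then satisfies $\langle\tilde x,p\rangle=\langle x,w(p)-w_0\rangle$ on $\mathcal P$.

Take a representation (3) of cost at most $2\operatorname{Var}(g_1,\dots,g_T)\le4TL$, and set

$$a_t=\frac{12}\Delta\Big(\operatorname{diag}(0,0,2B,0)+\tilde g_1+\sum_{s=2}^t\sum_kc_{ks}\tilde x_k\Big).$$

On $\mathcal P$ these matrices agree with the cuts up to additive constants, so they produce the same centers. Their norms are at most

$$M:=n+T+120\,T(B+DL)/\Delta,$$

and the algorithm uses this $M$ to set $\beta$. Their variation is at most $(48D/\Delta)\operatorname{Var}(g_1,\dots,g_T)$. If $T\ge C\Lambda$, Lemma 1 yields

$$T^{3/2}\le O(\Lambda^4)\,\frac D\Delta\,\operatorname{Var}(g_1,\dots,g_T). \tag{13}$$

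We bound the right side for each type.

*Type (C).* Here $g_t=X^\top\alpha_t$, where $\alpha_t$ is a subgradient of $\ell$. Use the rows of $X$ in (3). The Cauchy–Schwarz inequality gives

$$\operatorname{Var}(g_1,\dots,g_T)\le G\Big(\sum_{t\ge2}\|\alpha_t-\alpha_{t-1}\|_2^2\Big)^{1/2}\le2G\sqrt T.$$

*Type (B).* Let

$$\mathcal D(s,t):=f(q_s)-f(q_t)-f'_{q_t}(q_s)+f'_{q_t}(q_t).$$

This is the Bregman divergence of $R_{\rm emp}$ between $w(q_s)$ and $w(q_t)$. If $q_s\in V_t$, then (6) gives $\mathcal D(s,t)\le f(q_s)-f(q_t)+\Delta/(4T)$. These bounds telescope, so for every $j\ge0$,

$$\sum_{1\le k\le T/2^j}\mathcal D\big((k-1)2^j,k2^j\big)\le2\Delta. \tag{$*$}$$

Convexity and smoothness of $\ell$ give $\|\alpha_t-\alpha_{t-1}\|_2^2\le2\mathcal D(t-1,t)$. The first inequality of the previous case then gives $\operatorname{Var}(g_1,\dots,g_T)\le2G\sqrt\Delta$.

*Type (A).* The bound $(*)$ holds here too. Let $P_t$ be the distribution on pairs $k=(i,y)$ in which $i$ is uniform and $y$ has probability proportional to $\exp(\langle\phi_{iy},w(q_t)\rangle+b_{iy})$. Differentiating (2) gives

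$$g_t=\sum_kP_t(k)\phi_k\quad\text{and}\quad\mathcal D(s,t)=\mathrm{KL}(P_t\|P_s)\ge h(P_s,P_t).$$

By $(*)$ and Lemma 6, there is a vector $\Gamma$ with $\Gamma\ge P_t$ for all $t$ and $\sum_k\Gamma(k)=O(\Lambda^2(1+\Delta))$. This bound involves neither $m$ nor $|Y|$. Moreover,

$$|P_t(k)-P_{t-1}(k)|\le2\sqrt{\Gamma(k)}\,\big|\sqrt{P_t(k)}-\sqrt{P_{t-1}(k)}\big|.$$

Use the vectors $\phi_k$ in (3). The Cauchy–Schwarz inequality gives

$$\operatorname{Var}(g_1,\dots,g_T)\le2G\Big(\sum_k\Gamma(k)\Big)^{1/2}\Big(\sum_th(P_{t-1},P_t)\Big)^{1/2}=O\big(\Lambda G\sqrt{\Delta(1+\Delta)}\big).$$

*The horizon.* In all three cases, (13) implies $T\le O(\Lambda^4)K(\Delta)$. Set

$$T=\big\lceil C_2\Lambda_0^4\,(1+K(\Delta))\big\rceil. \tag{14}$$

Then $\Lambda=O(\Lambda_0+\log C_2)$. For a large enough absolute constant $C_2$, we have $T\ge C\Lambda$ and the bound on $T$ is violated. So no phase fails.

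*The inner search.* For types (A) and (B), the Bregman divergence of the risk between $w$ and $w'$ is at most $\frac12G^2\|w-w'\|^2$. Put $\delta=\Delta/(4T)$ and $\tau=\min\{1,\delta/(4G^2D^2)\}$. If a point $q$ violates (6) at $v$, then

$$f(q+\tau(v-q))<f(q)-\tau\delta+2\tau^2G^2D^2\le f(q)-\tau\delta/2.$$

Hence every point that minimizes $f$ over $\operatorname{conv}V_t$ to accuracy $\tau\delta/2$ satisfies (6). The center of gravity method, run on the simplex of mixing weights, finds one with $O(\Lambda_0^2)$ calls.

There are $O(\Lambda_0)$ phases, and $K(\Delta)\le K(\epsilon)$ in each of them. □

PROOF COROLLARY 3. Start from $w_0=0$ and $\Delta=R_{\rm emp}(0)$. If $J(w_0)-J^*\le\Delta$, strong convexity places the minimizer within distance $D=\sqrt{2\Delta/\lambda}$ of $w_0$. Apply Theorem 2 on this ball with accuracy $\Delta/2$, move $w_0$ to the output, halve $\Delta$, and repeat. The three values of $K(\Delta/2)$ are

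$$\big(2G^2(\Delta+2)/\lambda\big)^{1/3},\qquad\big(4G^2/\lambda\big)^{1/3},\qquad\big(8G^2/(\lambda\Delta)\big)^{1/2}.$$

Throughout, $J(w_0)\le2R_{\rm emp}(0)$, so $B=O(R_{\rm emp}(0))$. For type (B), smoothness and nonnegativity give $\|\nabla R_{\rm emp}(w_0)\|_2\le G\sqrt{2R_{\rm emp}(w_0)}$. Thus $\Lambda_0$ is logarithmic in the listed parameters, and so is the number of repetitions. □

PROOF COROLLARY 4. Let $\sigma=\epsilon/(2\log|Y|)$, and let $R_\sigma$ be the risk (2) with features $\phi_{iy}/\sigma$ and offsets $b_{iy}/\sigma$. Then $R_{\rm emp}\le\sigma R_\sigma\le R_{\rm emp}+\epsilon/2$. It therefore suffices to minimize $(\lambda/\sigma)\Omega+R_\sigma$ to accuracy $\epsilon/(2\sigma)=\log|Y|\ge\log2$. Apply Theorem 2 with $G/\sigma$ in place of $G$. □

PROOF THEOREM 5. Let $N$ be the integer part appearing in the respective bound. We may assume $N\ge2$. Suppose that the solver queries $w_1,\dots,w_{N-1}$ and returns $w_N$. Let $d=4N$.

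Once $w_t$ is known, let $v_t$ be a vertex of the section of $[-1,1]^d$ orthogonal to $w_1,\dots,w_t$ and $v_1,\dots,v_{t-1}$. There are fewer than $2N$ equations, so at least $d/2$ coordinates of $v_t$ equal $\pm1$.

Put $u_t=Gv_t$ for the $\ell_1$ norm, and $u_t=Gv_t/\sqrt d$ for the $\ell_2$ norm. Then $\|u_t\|_*\le G$. The linear forms $y_t(w):=\langle u_t,w\rangle$ satisfy $y_s(w_t)=0$ for $s\ge t$.

For $0<a\le GD/\sqrt{2N}$, let

$$w^\circ=a\sum_tu_t/\|u_t\|_2^2.$$

Then $y_t(w^\circ)=a$ for all $t$. By orthogonality, and by $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ in the $\ell_1$ case, $\|w^\circ\|\le a\sqrt{2N}/G\le D$.

*Part 1.* Let $\chi(x)=\log\cosh(x/2)$ and $k=N-1$. Choose $x_0\in[7\sqrt\epsilon,8\sqrt\epsilon]$ such that $\chi'(x_0)$ is rational, and set $a=2kx_0$. Then $x_0\le1$, and the choice of $N$ ensures $a\le GD/\sqrt{2N}$. Define

$$R_{\rm emp}=\log2+\frac12\Big[\chi\Big(\frac{y_1}{2k}\Big)-\chi'(x_0)\frac{y_1}{2k}\Big]+\frac1{2k}\sum_{t=2}^N\chi\Big(\frac{y_{t-1}-y_t}2\Big).$$

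This is a logistic risk in which each instance is repeated with both labels, because for $|\vartheta|<1/2$,

$$\log2+\chi(x)-\vartheta x=(\tfrac12+\vartheta)\log(1+e^{-x})+(\tfrac12-\vartheta)\log(1+e^x).$$

Since $\chi(0)=\chi'(0)=0$, the reply at $w_t$ depends only on $u_1,\dots,u_t$. The adaptive construction is therefore consistent.

At the output we have $y_N=0$. Put $x=y_1(w_N)/(2k)$. By Jensen's inequality, the last term of the risk is at least $\chi(x)/2$. Hence

$$R_{\rm emp}(w_N)-R_{\rm emp}(w^\circ)\ge\tfrac12\big[\chi(x)-\chi(x_0)-\chi'(x_0)(x-x_0)\big]+\tfrac12\chi(x).$$

The right side is minimized at some $x\in[0,x_0]$, and $\chi''\ge1/6$ on that interval. So it is at least $x_0^2/48>\epsilon$.

*Part 2.* Take $a=GD/\sqrt{2N}$ and a small $\eta>0$, and define

$$R_{\rm emp}(w)=N^{-1/2}\max_{t\le N}\big(y_t(w)-t\eta\big).$$

This risk is of type (C), with rows $u_t/\sqrt N$. At $w_t$, every term of index above $t$ is strictly below term $t$, so the replies are again consistent. Finally,

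$$R_{\rm emp}(w_N)-R_{\rm emp}(-w^\circ)\ge\frac{GD}{\sqrt2\,N}-\sqrt N\eta\ge\sqrt2\,\epsilon-\sqrt N\eta,$$

which exceeds $\epsilon$ when $\eta$ is small enough. □
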